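# The Price of Never Overshooting in Online Learning with Truncated Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner *overshoots* when its update passes the corner of the truncated linear model of the last loss. Chen, Cutkosky, and Orabona designed parameter-free algorithms that never do so. We ask which regret guarantees are compatible with this property, and show that the answer depends on the set of possible gradients.

For the Euclidean ball and an unconstrained domain, every achievable regret bound can be achieved without overshooting, constants included. In dimension at least three, no non-Euclidean strictly convex norm has this property. For any symmetric set of gradients, the price is at most a factor of 2. Without symmetry, never overshooting can multiply the minimax regret by $\Theta(\log T)$, and this is the worst possible.

We also give a deterministic black-box reduction with a closed form update. It yields the closed form coordinate-wise algorithm left open by Chen, Cutkosky, and Orabona, and a non-overshooting learner with the optimal horizon-free small-loss regret.

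## 1 Introduction

Online Convex Optimization is a game of $T$ rounds on a convex set $V\subseteq\mathbb R^d$. In round $t$, the learner chooses $w_t\in V$ and is then charged $\ell_t(w_t)$ for an adversarially chosen convex loss $\ell_t$. Its performance against a competitor $u\in V$ is

$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Suppose that the losses are nonnegative, and let $g_t\in\partial\ell_t(w_t)$. The linear model $m_t(w)\triangleq\ell_t(w_t)+\langle g_t,w-w_t\rangle$ can then be replaced by the tighter *truncated linear model* $\hat\ell_t\triangleq\max\{m_t,0\}$ (Asi and Duchi, 2019). A step into the region $m_t<0$ goes farther than the last observation justifies. We say that a learner *never overshoots* if

$$m_t(w_{t+1})\ge0\qquad\text{for all }t<T. \tag{1}$$

Chen, Cutkosky, and Orabona (2022) showed that (1) is compatible with parameter-free regret. They rebuilt a coin-betting algorithm around an implicit equation and analyzed it anew, recovering the usual bound up to constants. This leaves open whether (1) has a cost of its own. It is a hard constraint that the adversary chooses, and it can forbid the very move that an optimal learner needs.

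In this work, we compare the best non-overshooting learner with the best unrestricted one. Let $G$ be the set of possible gradients. Our main results are the following.

| Gradient set $G$ | Domain | Price of never overshooting |
|---|---|---|
| Euclidean ball | $\mathbb R^d$ | None, for every regret bound (Theorem 2) |
| Ball of a non-Euclidean strictly convex norm, $d\ge3$ | $\mathbb R^d$ | Some bound is lost, for every $T\ge2$ (Theorem 3) |
| Symmetric | Any | At most a factor of 2, sometimes at least $5/4$ (Theorem 4) |
| Arbitrary | Any | A worst-case factor of $\Theta(\log T)$ on the minimax regret (Theorems 9 and 10) |

The upper bounds are black-box reductions that assume no stability, continuity, or potential function. The lower bounds hold for all learners, whatever their running time.

Sections 2 and 3 cover earlier work and definitions, and Section 4 shows why clipping the update fails. Section 5 treats Euclidean and symmetric gradient sets. Section 6 gives the closed form reduction and its applications, and Section 7 proves the logarithmic price.

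## 2 Related work

**Truncated Linear Models and Implicit Updates.** Updates that stop once the current example is fitted appear in passive-aggressive learning (Crammer et al., 2006), implicit online learning (Kulis and Bartlett, 2010), and importance weight aware updates (Karampatziakis and Langford, 2011). Chen, Langford, and Orabona (2022) combined truncated models with coin betting, without a regret bound.

The closest work is Chen, Cutkosky, and Orabona (2022), from which we take property (1). Their coordinate-wise algorithm needs a bisection in each round, and they ask for a closed form alternative. Chen and Orabona (2023) extend truncated updates to Follow-The-Regularized-Leader by optimizing a bound that involves the regularizer. These works analyze particular families of algorithms. We are not aware of an earlier black-box reduction for (1), or of any lower bound on its cost.

**Black-box Reductions.** Cutkosky and Orabona (2018) reduce constrained to unconstrained learning by projecting the prediction and correcting the gradient. The correction in Algorithm 1 is the one of Cutkosky (2020). In those reductions the competitor satisfies the constraint. Here it need not, and the flat part of the loss pays for the violation.

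Alternating between copies of a learner is due to Weinberger and Ordentlich (2002), who used it for delayed feedback. Accumulating gradients between updates is common in learning with movement costs (e.g., Jacobsen et al., 2026). Algorithm 2 uses both devices.

## 3 Preliminary

**Protocol.** We write $[x]_+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. The set $G\subseteq\mathbb R^d$ is convex and contains $0$. After seeing $w_t$, the adversary chooses a convex $\ell_t:V\to[0,\infty)$ and a subgradient $g_t\in\partial\ell_t(w_t)\cap G$. Note that $m_t\le\hat\ell_t\le\ell_t$ on $V$, with equality at $w_t$.

Our algorithms observe only $\ell_t(w_t)$ and $g_t$. Our lower bounds allow the learner to see all of $\ell_t$, and use only hinge losses whose minimum over $V$ is zero. Learners are deterministic unless stated otherwise.

**Attainable Bounds.** A learner *guarantees* $B:V\to\mathbb R\cup\{+\infty\}$ if $\mathrm{Regret}_T(u)\le B(u)$ for all $u\in V$ against every adversary. We call $B$ *attainable* if some algorithm $\mathcal A$ for linear losses, with predictions $z_t\in V$, satisfies

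$$\sum_{t=1}^T\langle g_t,z_t-u\rangle\le B(u)\qquad\text{for all }u\in V\text{ and }g_1,\dots,g_T\in G.$$

Padding with zeros gives the same bound on shorter sequences. To *feed* a vector to $\mathcal A$ is to pass it as the next gradient. The prediction of $\mathcal A$ changes only when it is fed.

By convexity, an attainable bound is guaranteed by a learner that may overshoot. The converse, proved in Appendix A, shows that attainable bounds are the right benchmark.

**Lemma 1.** *Assume that $V$ is compact, or that $V$ is closed and $0$ is interior to $G$. If some learner guarantees $B$, then $B$ is attainable.*

## 4 Difficulties in Removing the Overshoot from a Given Algorithm

The obvious approach is to feed $g_t$ to $\mathcal A$ and project its next prediction onto the half-space $m_t\ge0$. This can make the regret exponential.

Take $V=\mathbb R$ and the Krichevsky–Trofimov bettor of Orabona and Pál (2016). Use the losses $[1-2^{-t}-w]_+$ for $t\le T-2$. The projected iterates stay to the left of each new corner, so every gradient is $-1$ and the bettor's wealth grows exponentially. A zero loss in round $T-1$ releases the projection. The loss $|w|$ in round $T$ then charges the whole exponential bet, while the competitor $0$ has total loss below $T$.

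The bettor has recorded gains that the learner never received. A reduction must therefore alter the gradients as well as the predictions. It also cannot rely on small steps, because an algorithm with low regret may jump far after a tiny gradient.

## 5 Never Overshooting with the Same Regret

Let $V=\mathbb R^d$ and let $G$ be the Euclidean unit ball. Our starting point is that, for $g_t\neq0$,

$$\hat\ell_t(u)=m_t(u)+\|g_t\|\cdot\mathrm{dist}\big(u,\{m_t\ge0\}\big).$$

So, a competitor that violates the learner's constraint pays a penalty. This penalty covers a correction of the *next* gradient, provided that gradient is no longer than $g_t$. Algorithm 1 makes all lengths equal by subsampling.

> **Algorithm 1: Lossless reduction for the Euclidean norm**
>
> Initialize $\mathcal A$, $v\leftarrow0$, and $\mu\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Let $z_t$ be the current prediction of $\mathcal A$. Predict $w_t\leftarrow z_t+\mu v$.
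> 2. Receive $\ell_t(w_t)$ and $g_t$. With probability $1-\|g_t\|$, go to the next round.
> 3. Set $n_t\leftarrow g_t/\|g_t\|$ and $s_t\leftarrow[\langle n_t,v\rangle]_+$. Feed $n_t-s_tv$ to $\mathcal A$ and obtain $z_{t+1}$.
> 4. Set $\mu\leftarrow[-m_t(z_{t+1})]_+/\|g_t\|$. Set $v\leftarrow n_t$ if $\mu>0$, and $v\leftarrow0$ otherwise.

**Theorem 2.** *Let $V=\mathbb R^d$, let $G$ be the Euclidean unit ball, and let $\mathcal A$ attain $B$. Then Algorithm 1 never overshoots, and $\mathbb E[\mathrm{Regret}_T(u)]\le B(u)$ for every $u$. Moreover, a deterministic learner guarantees $B$ and never overshoots.*

*Proof.* In a skipped round, $m_t(w_{t+1})=\ell_t(w_t)\ge0$. In any other round, $m_t(w_{t+1})=[m_t(z_{t+1})]_+\ge0$. The fed vectors lie in $G$, because $\|n_t-s_tv\|^2=1-s_t^2$.

Let $U$ be the set of rounds that are not skipped, and put $f_t=m_t/\|g_t\|$ for $t\in U$. Consider $t\in U$ with $v\ne0$ at the start of the round, and let $r$ be the preceding round in $U$. Then $v=n_r$ and $\mu=-f_r(z_t)$, so

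$$\begin{aligned}\langle n_t-s_tv,z_t-u\rangle&=f_t(z_t)+s_t\mu-f_t(u)+s_tf_r(u)\\&\ge f_t(w_t)-f_t(u)-[-f_r(u)]_+ .\end{aligned}$$

Here we used $f_t(w_t)=f_t(z_t)+\mu\langle n_t,v\rangle$ and $s_t\in[0,1]$. If $v=0$, the left side equals $f_t(w_t)-f_t(u)$. Each $r\in U$ occurs as the preceding round at most once, and $f+[-f]_+=[f]_+$. Summing gives

$$\sum_{t\in U}\frac{m_t(w_t)-\hat\ell_t(u)}{\|g_t\|}\le B(u). \tag{2}$$

Given the past and $\ell_t$, round $t$ belongs to $U$ with probability $\|g_t\|$. Rounds with $g_t=0$ have nonpositive regret. Taking expectations in (2) proves the first claim.

For the second claim, note that (2) only uses that $m_t$ is affine with gradient $g_t$. Simulate all outcomes of the coins and play the average prediction $\bar w_t=\mathbb E[w_t]$. Give every simulated run the same model $m_t$, built at $\bar w_t$. Since $\mathbb E[m_t(w_t)]=\ell_t(\bar w_t)$, the expectation of (2) bounds the regret of this learner by $B(u)$. Runs that update in round $t$ have $m_t(w_{t+1})\ge0$, and the coin is independent of $w_t$. Hence $m_t(\bar w_{t+1})\ge(1-\|g_t\|)\ell_t(\bar w_t)\ge0$. ∎

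**Comparison with Parameter-Free Bounds.** Algorithm 1 adds $O(d)$ operations per round and does not use $T$. It therefore transfers anytime bounds with their exact constants, including the bound with optimal leading constant of Zhang, Cutkosky, and Paschalidis (2022). It is already deterministic when $\|g_t\|\in\{0,1\}$, as for the hinge or absolute loss on unit-norm examples. In general, the averaged learner takes exponential time.

**The Role of the Euclidean Norm.** The proof uses that removing a component of a vector does not increase its norm. The next theorem shows that no other proof can avoid Euclidean geometry.

**Theorem 3.** *Let $d\ge3$, $T\ge2$, and $V=\mathbb R^d$. Let $G$ be the unit ball of a strictly convex norm. Then every attainable bound is guaranteed by a non-overshooting learner if and only if $G$ is an ellipsoid.*

*Proof sketch.* We build a bound that is attained by betting all the wealth on a coin $e\in G$. In round $T-1$, the adversary places the corner just short of the bet that this strategy needs next. If $G$ is not an ellipsoid, a theorem of Kakutani and James provides final coins that average to a positive multiple of $e$ and whose best competitors lie on that corner. The learner pays for its reduced bet, while the truncation costs these competitors nothing. The full proof is in Appendix B. ∎

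Still, the price is bounded whenever the gradient set is symmetric.

**Theorem 4.** *Let $V$ be any convex set and let $G=-G$. If $B$ is attainable, then a non-overshooting learner guarantees $2B$. The factor $2$ cannot be replaced by any number below $5/4$.*

*Proof sketch.* When a full update would overshoot, we perform it with the probability that puts the average prediction on the corner. We then subtract $g_t$ from the next fed vector. Thus $\mathcal A$ sees $g_t$ before its move and $-g_t$ after it. The competitor cancels from these two terms, and their expected sum is exactly $\ell_t(w_t)$. The full proof is in Appendix C. ∎

## 6 A Deterministic Reduction in Closed Form

We now trade a constant factor for a deterministic and efficient reduction. It works on any domain and also preserves data-dependent bounds.

Algorithm 2 runs two copies of $\mathcal A$, called the *anchor* and the *target*. The learner walks from the anchor's prediction toward the target's, and stops whenever it meets a corner. During the walk both copies are frozen, and each collects gradients in an *account*.

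> **Algorithm 2: Closed form reduction**
>
> Initialize both copies with empty accounts, and set $\tau\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Let $x$ and $y$ be the predictions of the anchor and the target. Predict $w_t\leftarrow(1-\tau)x+\tau y$.
> 2. Receive $\ell_t(w_t)$ and $g_t$. Set $p\leftarrow m_t(x)$ and $q\leftarrow m_t(y)$.
> 3. If $\ell_t(w_t)=0$, set $h_t\leftarrow0$ and change nothing.
> 4. Else if $q<0$ (*blocked round*), set $h_t\leftarrow\ell_t(w_t)/(2p-q)$. Add $2h_tg_t$ to the anchor's account and $-h_tg_t$ to the target's. Set $\tau\leftarrow p/(p-q)$.
> 5. Else (*arrival*), set $h_t\leftarrow\ell_t(w_t)/\max\{p,q\}$. Add $h_tg_t$ to the anchor's account if $p\ge q$, and to the target's otherwise. Feed the anchor one fifth of its account and empty that account. Exchange the roles of the copies and set $\tau\leftarrow0$.

Define $g_t^+=g_t$ in arrivals and $g_t^+=h_tg_t$ in all other rounds. For the analysis only, feed each copy one fifth of its account after round $T$. For $T\ge2$, each copy is then fed at most $\lceil T/2\rceil+1\le T$ times. Let $\tilde g_k$ range over the vectors fed to the two copies, and let $z_k$ be the prediction of the copy that receives $\tilde g_k$.

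**Theorem 5.** *Let $G=-G$. Algorithm 2 predicts in $V$, never overshoots, and satisfies $g_t^+\in\partial\hat\ell_t(w_{t+1})$. Every $\tilde g_k$ lies in $G$. For every $u\in V$ and every seminorm $|\cdot|$,*

$$\mathrm{Regret}_T(u)\le5\sum_k\langle\tilde g_k,z_k-u\rangle,\qquad\sum_k|\tilde g_k|^2\le\sum_{t=1}^T|g_t|\,|g_t^+|.$$

*Proof sketch.* The weights are chosen so that the linear model charges the two copies exactly $\ell_t(w_t)$ in total. In a blocked round, $h_t$ is at most the increase in $\tau$. So, the accounts stay bounded however long a walk lasts. The full proof is in Appendix D. ∎

**Coordinate-wise Updates.** For scalar gradients in $[-1,1]$ with sum of squares $S$, Cutkosky and Orabona (2018, Theorem 1) give a closed form algorithm with regret $O(\Phi(u,S))$, where

$$\Phi(u,S)=1+|u|\Lambda+|u|\sqrt{S\Lambda},\qquad\Lambda=\ln\big(2+|u|(1+S)\big).$$

Let $\mathcal A$ run it on each coordinate, and apply Theorem 5 with the seminorms $g\mapsto|g_i|$. Since $\Phi$ is nondecreasing in $S$, we obtain the following.

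**Corollary 6.** *Let $V=\mathbb R^d$ and $\|g_t\|_\infty\le1$. A deterministic learner with a closed form $O(d)$ update never overshoots and satisfies*

$$\mathrm{Regret}_T(u)=O\left(\sum_{i=1}^d\Phi\Big(u_i,\sum_{t=1}^T|g_{t,i}|\,|g_{t,i}^+|\Big)\right).$$

This has the form of the coordinate-wise bound of Chen, Cutkosky, and Orabona (2022), and it removes their bisection. As in their bound, the vectors $g_t^+$ depend on the algorithm's own iterates.

**Small Losses.** A bound in terms of $L_T(u)\triangleq\sum_t\ell_t(u)$ does not depend on the iterates. Let $V$ and $G$ be the Euclidean unit ball, and write $r_k=\langle\tilde g_k,z_k-u\rangle$. Sakaue (2026, Theorem 1) gives a deterministic algorithm that satisfies, on every input sequence and for every $u\in V$,

$$\sum_kr_k\le A+\sqrt{A\textstyle\sum_k[-r_k]_+},\qquad A=O(\sqrt d). \tag{3}$$

He also shows that the resulting small-loss rate is minimax optimal. Algorithm 2 preserves this rate, as we prove in Appendix D.

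**Corollary 7.** *If $\mathcal A$ satisfies (3), then Algorithm 2 has $\mathrm{Regret}_T(u)\le50A+16\sqrt{AL_T(u)}$. In particular, regret $O\big(\sqrt d+d^{1/4}\sqrt{L_T(u)}\big)$ on the unit ball is achievable without overshooting.*

**Never Moving Uphill.** Property (1) allows the linear model to increase. A further factor of 2 rules this out too, for any $G$.

**Proposition 8.** *If a non-overshooting learner guarantees $B$, then some learner guarantees $2B$ and satisfies $0\le m_t(w_{t+1})\le\ell_t(w_t)$ for all $t<T$.*

*Proof.* Run two copies and keep $w_t$ on the segment between their predictions. If $\ell_t(w_t)=0$, change nothing. Otherwise, name the predictions so that $m_t(x)\ge\ell_t(w_t)\ge m_t(y)$. Give the first copy the loss $(\ell_t(w_t)/m_t(x))\,\hat\ell_t$, and do not advance the second.

This loss equals $\ell_t(w_t)$ at $x$ and is at most $\ell_t$ everywhere. Hence the regret is at most the sum of the two copies' regrets. The new prediction $x'$ has $m_t(x')\ge0$, so the segment $[x',y]$ contains a point where $m_t\in[0,\ell_t(w_t)]$. Take it as $w_{t+1}$. ∎

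## 7 A Logarithmic Price without Symmetry

The reductions of Theorems 2, 4, and 5 all feed negative multiples of past gradients. This is impossible when, for example, the losses decrease in every coordinate. In such cases the price can grow with the horizon.

**Theorem 9.** *Let $T\ge2$, and let $V$ and $G\ni0$ be any convex sets. If a constant $R$ is attainable, then a non-overshooting learner guarantees $(5+4\ln(T+1))R$.*

**Theorem 10.** *For every sufficiently large $T$, there are a probability simplex $V$ and a polytope $G\ni0$ of nonpositive vectors with the following properties. The constant $17T/\log_2T$ is attainable. Every non-overshooting learner can be forced to have total loss at least $T/4$ on a sequence where some competitor has total loss zero.*

*Proof sketch.* For Theorem 9, we omit the negative deposits from Algorithm 2. The anchor then needs weight about $d\tau/\tau$ in each blocked round, and these weights sum to a logarithm.

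For Theorem 10, the adversary walks down a tree whose leaves are experts. Every $k\approx\log T$ levels, it reveals an auxiliary expert whose gain starts very high and halves at each level. An unrestricted learner puts enough weight on this expert to cover the next $k$ levels. A non-overshooting learner can only cover the present level, and half of that gain is gone in the next round. The full proofs are in Appendices E and F. ∎

## 8 Conclusion

We have determined the worst-case order of the price of never overshooting. There is no price for unconstrained Euclidean problems, a constant factor for symmetric gradient sets, and a factor of $\Theta(\log T)$ in general. In the symmetric case, a closed form reduction adds the property to any algorithm for linear losses.

Two quantitative questions remain. The best constant for symmetric sets lies between $5/4$ and $2$. The construction in Theorem 10 has dimension exponential in $T$, and we do not know whether polynomial dimension suffices.

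## Appendix A. Proof of Lemma 1

If $V$ is compact, present $g_t$ to the learner as the loss $\langle g_t,\cdot\rangle-\min_V\langle g_t,\cdot\rangle$.

In the other case, we may assume that $B(u_0)<\infty$ for some $u_0$. For an integer $r\ge\|u_0\|$, present $g_t$ as $[M_t+\langle g_t,\cdot\rangle]_+$. Choose $M_t$ so that the bracket is positive at the learner's prediction and on the ball of radius $r$. This defines an algorithm $\mathcal A_r$ whose linear regret is at most $B(u)$ whenever $\|u\|\le r$. Along any fixed history, its predictions satisfy

$$\sup_{g\in G}\langle g,z_t-u_0\rangle\le B(u_0)-\sum_{s<t}\langle g_s,z_s-u_0\rangle.$$

Since $0$ is interior to $G$, induction on $t$ bounds $z_t$ independently of $r$. By Tychonoff's theorem, the $\mathcal A_r$ have a cluster point in the topology of pointwise convergence. Each regret inequality is a closed condition that holds for all large $r$, so the cluster point attains $B$. ∎

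## Appendix B. Proof of Theorem 3

If $G$ is an ellipsoid, apply Theorem 2 after a linear change of variables. For the converse, we use the hyperplane form of Kakutani's characterization of Euclidean space.

**Fact (Kakutani, 1939; James, 1947).** *Let $\sigma$ be a norm on $\mathbb R^d$, $d\ge3$. Suppose that for every hyperplane $H$ through the origin there is $f\ne0$ with $\sigma(a+sf)\ge\sigma(a)$ for all $a\in H$ and $s\in\mathbb R$. Then $\sigma$ is induced by an inner product.*

Let $\sigma(a)=\max_{y\in G}\langle y,a\rangle$. By strict convexity, the maximizer $y(a)$ is unique for $a\ne0$. Hence $y(\cdot)$ is continuous, odd, and invariant under positive scaling.

**Lemma 11.** *If $G$ is not an ellipsoid, there are a boundary point $e$ of $G$, finitely many distinct vectors $a_i$ with $\langle e,a_i\rangle=-1$, convex weights $\pi_i$, and $\lambda\in(0,1]$ such that $\sum_i\pi_i\,y(a_i)=\lambda e$.*

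*Proof.* Suppose not, and fix a boundary point $e$. The convex hull of $\{y(a):\langle e,a\rangle<0\}$ lies in $G$, so it misses the whole ray $\{\lambda e:\lambda>0\}$. Separating these two convex sets and letting $\lambda\to0$ gives $f\ne0$ with $\langle y(a),f\rangle\le0$ whenever $\langle e,a\rangle<0$.

By continuity, the inequality also holds for nonzero $a\in e^\perp$. Applying it to $-a$ shows that it is an equality there. Thus

$$\sigma(a+sf)\ge\langle y(a),a+sf\rangle=\sigma(a)\qquad\text{for all nonzero }a\in e^\perp.$$

Every hyperplane through the origin has the form $e^\perp$. By the Fact, $G$ is an ellipsoid, a contradiction. ∎

Take these objects and write $y_i=y(a_i)$. Choose a supporting vector $n$ with $\langle e,n\rangle=\sigma(n)=1$. For a large $K\ge3$, fixed below, put

$$u_i=Kn+a_i,\qquad\epsilon=2^{-T}\lambda,\qquad W_0=2^{1-T}K.$$

Define $B=+\infty$ except at the following points:

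$$B(0)=W_0+\epsilon,\qquad B(u_i)=B(0)+(T-2)K+\langle(T-1)e+y_i,a_i\rangle.$$

We call $c_t=-g_t$ the coin of round $t$, and write $\theta=\sum_tc_t$.

**The bound is attainable.** Predict $z_t=W_{t-1}n$, where $W_t=W_{t-1}+\langle c_t,z_t\rangle$. With $\delta_t=(1-\langle c_t,n\rangle)/2\in[0,1]$, we have $W_T=2K\prod_t(1-\delta_t)\ge0$. The linear regret is $\langle\theta,u\rangle-W_T+W_0$, which is at most $B(0)$ at $u=0$. At $u_i$, the regret minus $B(u_i)$ equals $\psi_i-\epsilon-2K\Delta$, where

$$\psi_i=\langle\theta-(T-1)e-y_i,a_i\rangle,$$

$$\Delta=\prod_t(1-\delta_t)-1+\sum_t\delta_t=\sum_t\delta_t\Big(1-\prod_{s<t}(1-\delta_s)\Big)\ge0.$$

If $\Delta=0$, at most one $\delta_t$ is positive. By strict convexity, all the other coins equal $e$. Then $\theta-(T-1)e\in G$, so $\psi_i\le0$ for all $i$.

Therefore $\Delta$ is bounded away from zero on the compact subset of $G^T$ where $\max_i\psi_i\ge\epsilon$. The $\psi_i$ are bounded, and neither they nor $\Delta$ depend on $K$. For $K$ large enough, $\psi_i-\epsilon-2K\Delta\le0$ on all of $G^T$, so $B$ is attainable.

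**No non-overshooting learner guarantees it.** To *play* a coin $c$ means to use the loss $[M-\langle c,\cdot\rangle]_+$, with $M$ so large that the bracket is positive at $w_t$, at $0$, and at every $u_i$. Let $X_t=B(0)+\sum_{s\le t}\langle c_s,w_s\rangle$. The adversary plays $e$ in rounds $1,\dots,T-2$.

If $\langle e,w_t\rangle>X_{t-1}$ in some round $t\le T-1$, the adversary instead plays $-e$ and uses zero losses afterward. Then $\mathrm{Regret}_T(0)=B(0)-X_t>B(0)$. So, assume that this never happens. Each coin $e$ then at most doubles $X_t$, and

$$\langle e,w_{T-1}\rangle\le X_{T-2}\le K/2+1/4<K-1.$$

In round $T-1$, use the loss $[K-1-\langle e,\cdot\rangle]_+$. It is positive at $w_{T-1}$, so its coin is $e$. This gives $X_{T-1}\le K+\lambda/2$, and (1) forces $\langle e,w_T\rangle\le K-1$. Since $\langle e,u_i\rangle=K-1$, this loss agrees with its linear model at every $u_i$. If the adversary finally plays $y_i$, then

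$$\mathrm{Regret}_T(u_i)-B(u_i)=K+K\langle y_i,n\rangle-X_{T-1}-\langle y_i,w_T\rangle.$$

The average of the right side under $\pi$ is at least

$$K+\lambda K-(K+\lambda/2)-\lambda(K-1)=\lambda/2>0.$$

Hence some choice of $i$ violates $B$. ∎

## Appendix C. Proof of Theorem 4

**Upper bound.** Let $\mathcal A$ attain $B$. We define a random run of $\mathcal A$, with prediction $z_t$ and a pending vector $b_t\in G$, where $b_1=0$. The learner deterministically plays the finite average $w_t=\mathbb E[z_t]\in V$.

For $t<T$, let $z_t^+$ be the prediction that would follow feeding $(g_t-b_t)/2\in G$, and let $q_t=m_t(\mathbb E[z_t^+])$. Call round $t$ blocked if $t<T$ and $q_t<0$.

- If the round is not blocked, feed $(g_t-b_t)/2$ and set $b_{t+1}=0$.
- If it is blocked, toss an independent coin with success probability $h_t=\ell_t(w_t)/(\ell_t(w_t)-q_t)$. On success, feed $(g_t-b_t)/2$ and set $b_{t+1}=g_t$. On failure, change nothing.

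For $t<T$, the first case gives $m_t(w_{t+1})=q_t\ge0$. The second gives $m_t(w_{t+1})=(1-h_t)\ell_t(w_t)+h_tq_t=0$. So, the learner never overshoots.

Let $\xi_t$ indicate a feed in round $t$. A pending vector created in round $t$ is subtracted at the next feed, when the prediction is still $z_t^+$. That feed exists because round $T$ is not blocked. Hence every run satisfies

$$2B(u)\ge\sum_t\xi_t\langle g_t-b_t,z_t-u\rangle=\sum_{t\text{ not blocked}}\langle g_t,z_t-u\rangle+\sum_{t\text{ blocked}}\xi_t\langle g_t,z_t-z_t^+\rangle.$$

A term of the first sum on the right has expectation $\langle g_t,w_t-u\rangle$. A term of the second has expectation $h_t(\ell_t(w_t)-q_t)=\ell_t(w_t)$. Both are at least $\ell_t(w_t)-\ell_t(u)$.

**Lower bound.** Let $T=2$, $V=[-1/4,1/4]^4$, and $G=[-1,1]^4$. The predictions $z_1=0$ and $z_2=-g_1/4$ attain the constant $1$, because $|a+b|-ab\le1$ for $a,b\in[-1,1]$.

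Now consider a non-overshooting learner. By symmetry, assume that $\langle\mathbf1,w_1\rangle\ge0$. The loss $[1/2+\langle\mathbf1,\cdot\rangle]_+$ charges it at least $1/2$ and forces $\langle\mathbf1,w_2\rangle\ge-1/2$.

The four sign vectors with exactly one negative entry average to $\mathbf1/2$. So, one of them, $y$, has $\langle y,w_2\rangle\ge-1/4$. The loss $[1+\langle y,\cdot\rangle]_+$ then charges at least $3/4$. Both losses vanish at $u=-y/4$, so the regret is at least $5/4$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 7

*Proof of Theorem 5.* We always have $\ell_t(w_t)=(1-\tau)p+\tau q$. In a blocked round this gives $p>0>q$. The new value $\tau'=p/(p-q)$ then satisfies

$$\tau<\tau'<1,\qquad\ell_t(w_t)=(\tau'-\tau)(p-q),\qquad p=\tau'(p-q). \tag{4}$$

Hence $h_t=(\tau'-\tau)/(1+\tau')\le\tau'-\tau$ and $m_t(w_{t+1})=0$. In an arrival, $h_t\in(0,1]$ and $m_t(w_{t+1})=q\ge0$. If $\ell_t(w_t)=0$, the learner stays on the corner. This proves (1), that $w_t\in V$, and that $g_t^+\in\partial\hat\ell_t(w_{t+1})$.

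Split time into *legs*, ending a leg at each arrival. The blocked rounds of a leg have $\sum h_t\le1$. An account is filled during at most one leg as target and one leg as anchor. Its deposits have the form $\gamma g_t$, and $\sum|\gamma|$ is at most $2$ in the first role and $3$ in the second. Since $G$ is convex and symmetric, $\tilde g_k\in G$.

By Cauchy–Schwarz, $|\tilde g_k|^2\le\frac15\sum|\gamma|\,|g_t|^2$, where the sum is over the deposits in $\tilde g_k$. The deposits of round $t$ have $\sum|\gamma|\le3h_t$, and $h_t|g_t|\le|g_t^+|$. Summing over $k$ proves the seminorm inequality.

Finally, a copy's prediction $z$ does not change between a deposit and the feed that contains it. That deposit therefore contributes $\gamma m_t(z)-\gamma m_t(u)$ to $5\sum_k\langle\tilde g_k,z_k-u\rangle$. In every round, the choice of $h_t$ gives $\sum\gamma\,m_t(z)=\ell_t(w_t)$ and $\sum\gamma=h_t$. Thus

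$$5\sum_k\langle\tilde g_k,z_k-u\rangle=\sum_t\big(\ell_t(w_t)-h_tm_t(u)\big)\ge\mathrm{Regret}_T(u), \tag{5}$$

where we used $h_tm_t(u)\le\hat\ell_t(u)\le\ell_t(u)$. ∎

*Proof of Corollary 7.* Let $P=\sum_kr_k$ and $Q=\sum_k[-r_k]_+$, summing over both copies. By (5), we may assume that $P\ge0$. Every deposit has $\gamma m_t(z)\ge0$, so

$$5Q\le3\sum_th_t|m_t(u)|=6\sum_th_t\hat\ell_t(u)-3\sum_th_tm_t(u)\le6L_T(u)+15P.$$

The last step uses the equality in (5). Applying (3) to the two copies gives

$$P\le2A+\sqrt{2AQ}\le2A+\sqrt{\tfrac{12}5AL_T(u)}+\sqrt{6AP}.$$

Since $\sqrt{6AP}\le3A+P/2$, we obtain $5P\le50A+16\sqrt{AL_T(u)}$. ∎

## Appendix E. Proof of Theorem 9

Let $\mathcal A$ attain $R$. Taking zero gradients shows that $R\ge0$.

**Lemma 12.** *If $z$ is a prediction of $\mathcal A$ after at most $T-1$ feeds from $G$, then $\langle g,z-u\rangle\le(T+1)R$ for all $g\in G$ and $u\in V$.*

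*Proof.* Let $z_1,\dots,z_n=z$ be the predictions on the inputs $\tilde g_1,\dots,\tilde g_{n-1}$. The bound for one round gives $\langle g',z_1-u'\rangle\le R$ for all $g'\in G$ and $u'\in V$. In particular, $\langle\tilde g_j,z_j-z_1\rangle\ge-R$ for each $j<n$. Feed $g$ next and use $z_1$ as the competitor. This gives $\langle g,z_n-z_1\rangle\le nR$. Adding $\langle g,z_1-u\rangle\le R$ proves the claim. ∎

Put $\epsilon=1/(T(T+1))$ and $C=2+\ln(1+1/\epsilon)$. We make two changes to Algorithm 2.

- In a blocked round, set $h_t=\ell_t(w_t)/(p+\epsilon(p-q))$ and add $h_tg_t$ to the anchor's account only.
- Divide accounts by $C$, instead of by $5$, when feeding them.

The rule for $\tau$ is unchanged, so (1) and (4) still hold. By (4), a blocked round has

$$h_t=\frac{\tau'-\tau}{\tau'+\epsilon}\le\min\Big\{1,\ \int_\tau^{\tau'}\frac{ds}{s+\epsilon}\Big\}.$$

So, the blocked rounds of a leg have total weight at most $\ln(1+1/\epsilon)$. Each account also receives at most two arrival deposits before it is fed. All weights are nonnegative and $0\in G$, so every fed vector lies in $G$.

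In a blocked round, $h_tp=\ell_t(w_t)-\epsilon h_t(p-q)$. Lemma 12 gives $p-q=\langle g_t,x-y\rangle\le(T+1)R$. Repeating the computation of (5), we obtain

$$\mathrm{Regret}_T(u)\le C\sum_k\langle\tilde g_k,z_k-u\rangle+\epsilon T(T+1)R\le(2C+1)R.$$

Finally, $C\le2+2\ln(T+1)$. ∎

## Appendix F. Proof of Theorem 10

**Construction.** Set

$$k=\lfloor\tfrac14\log_2T\rfloor,\qquad M=k^3,\qquad\rho=kM2^k,\qquad N=4\rho.$$

The coordinates are the *leaves* $\{1,\dots,N\}^T$ together with $N$ *markers*, numbered $1,\dots,N$. Let $V$ be the simplex over these coordinates.

A *node* of depth $j\in\{1,\dots,T\}$ is a word $v\in\{1,\dots,N\}^j$. Write $j-1=ik+r$ with $0\le r<k$. We call $i$ the *band* of $v$, and we call its $(ik+1)$-th letter the *label* of $v$. The gain vector $x_v$ equals $1$ on the leaves that extend $v$, equals $\rho2^{-r}$ on the marker given by the label, and vanishes elsewhere. Let $G$ be the convex hull of $0$ and all the vectors $-x_v$.

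**Lemma 13.** *Every non-overshooting learner can be forced to have total loss at least $T/4$ while some leaf has total loss zero.*

*Proof.* Assign the gain vector $0$ to the empty word $v_0$. For every word $v$ of length less than $T$, we have coordinate-wise

$$\frac1N\sum_{v'\text{ child of }v}x_{v'}\le\frac12x_v+\frac14.$$

Indeed, on a leaf the left side is at most $1/N$. On a marker it equals $\rho/N=1/4$ if the children start a band, and it equals half the entry of $x_v$ otherwise.

Suppose that $\langle x_{v_{t-1}},w_t\rangle\le1$, which holds for $t=1$. Then some child $v_t$ of $v_{t-1}$ has $\langle x_{v_t},w_t\rangle\le3/4$. Use the loss $\ell_t=[1-\langle x_{v_t},\cdot\rangle]_+$. The learner pays at least $1/4$, and (1) gives $\langle x_{v_t},w_{t+1}\rangle\le1$, so the induction continues. The leaf $v_T$ has zero loss in every round. ∎

**Lemma 14.** *The constant $4T/k+1+\rho\sqrt{(T/2)\ln(N+1)}$ is attainable.*

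*Proof.* It suffices to treat sequences in which each gradient is $0$ or some $-x_v$. For a general sequence, replace each $g_t$ by an independent random vector of this form with mean $g_t$, and play the expected prediction. By linearity, the regret bound is preserved. So, assume that each round shows a node or shows nothing.

We use the standard bound for exponential weights: with $n$ experts and gains in $[0,b]$, the regret is at most $b\sqrt{(T/2)\ln n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

*Plans.* Split time into blocks of $M$ rounds, the last possibly shorter. For each node, fix a leaf that extends it. A *plan* holds one leaf during each block, starting from a common fixed leaf. Between blocks, it either keeps its leaf or names a round of the block just ended. In the latter case it switches to the leaf fixed for the node shown in that round, if there was one.

There are at most $(M+1)^{T/M}$ plans, and their gains lie in $[0,1]$. Exponential weights over the plans produces distributions $y_t$ on the leaves. Their regret to any plan is at most $T\sqrt{\ln(M+1)/(2M)}\le T/k$, because $\ln(k^3+1)\le2k$.

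*Repeats.* Let $c_t$ be uniform over the markers that have appeared as labels earlier in the current block. If there are none, let it be any marker. Put

$$z_t=(1-1/k)\,y_t+c_t/k.$$

Call a round a *repeat* if the label of its node has already appeared in its block. In a repeat, $c_t/k$ gains at least $\rho2^{-k}/(kM)=1$. All gains are nonnegative, and scaling $y_t$ loses at most $1/k$ per round. Hence, for every plan,

$$\text{total gain of }(z_t)\ \ge\ \text{gain of the plan}+\#\text{repeats}-2T/k. \tag{6}$$

*Comparison with a leaf.* Fix a leaf. Call a node, and a round that shows it, *good* if the node is a prefix of this leaf. The gain of the leaf is the number of good rounds.

Consider the plan that switches to the deepest good node of a block whenever that node is deeper than all good nodes of earlier blocks. This plan gains $1$ in every good round whose node is no deeper than some good node of an earlier block.

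Let $D_b$ be the band of the deepest good node shown in blocks $1,\dots,b$, with $D_b=0$ if there is none. The remaining good rounds of block $b$ have bands between $D_{b-1}$ and $D_b$. Good nodes in the same band have the same label. So, all but at most $D_b-D_{b-1}+1$ of these rounds are repeats. Summing over the blocks gives

$$\text{gain of the leaf}\ \le\ \text{gain of the plan}+\#\text{repeats}+T/k+T/M+1.$$

Together with (6), this shows that $(z_t)$ has regret at most $4T/k+1$ against every leaf.

*Comparison with the markers.* Finally, run exponential weights over the sequence $(z_t)$ and the $N$ markers. Their gains lie in $[0,\rho]$. This gives the stated bound against every vertex of $V$, and hence against all of $V$. ∎

With our choice of $k$, the last term in Lemma 14 is $O(T^{3/4}\log^{9/2}T)$. The attainable bound is therefore $(16+o(1))T/\log_2T$, which is at most $17T/\log_2T$ for large $T$. Lemma 13 completes the proof of Theorem 10. ∎
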